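# Efficiency of Adaptive Symmetric Trimming in Binary-Choice Regression: A Short Proof and the Condition It Needs

Claude

*Autonomous unpublished manuscript*

The adaptive maximum symmetrically-trimmed likelihood estimator of Čížek (2007a) selects its trimming level by comparing average log-likelihoods. The main theorem of that paper states that, in a correctly specified model, the estimator is asymptotically equivalent to maximum likelihood. We show that this theorem is false under its printed assumptions: in a logit model with one uniform regressor, the estimated slope has the wrong sign with probability tending to one. We then give a short, self-contained proof of the equivalence under an added inequality between population criteria. The proof otherwise needs only a continuous monotone link, a compact parameter space, an integrable envelope, and a law of large numbers. If the true success probability has no atoms, the inequality follows from identification of the trimmed estimators, and its strict reversal makes the adaptive estimator inconsistent. The inequality holds for strictly increasing symmetric links with Gaussian regressors and a non-constant true index of mean zero.

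*JEL classification:* C13, C25

*Keywords:* adaptive trimming, asymptotic efficiency, binary-choice regression, identification, uniform law of large numbers

## 1. INTRODUCTION

Logit and probit models are usually fitted by the maximum likelihood estimator (MLE), which a few misclassified leverage points can ruin (Croux et al. 2002). One remedy is to bound or downweight individual contributions (Bianco and Yohai 1996; Gervini 2005). Another is to discard the least likely observations (Hadi and Luceño 1997), but with binary responses this tends to separate the data. Čížek (2006) therefore proposed the maximum symmetrically-trimmed likelihood estimator (MSTLE), which discards the observations whose fitted probabilities are most extreme.

Čížek (2007a) made the trimming level data-dependent. His main result, Theorem 3, asserts that under his Assumptions 1–8 the adaptive estimator eventually trims nothing and has the limit law of MLE. The proof, the only one known to us, rests on the asymptotic normality of MSTLE at every trimming level. That in turn comes from a general theory of trimmed estimators for mixing sequences (Čížek 2007b), together with Vapnik–Chervonenkis arguments and an identification property. Our references are to the discussion paper, and we make no claim about the formulation in the journal version (Čížek 2008).

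**The theorem cannot be proved as printed, because Assumptions 1–8 do not imply it.** We give a counterexample and prove the conclusion under an added condition. Under Assumptions 1–8, this condition is necessary apart from a boundary case. We also obtain the conclusion whenever the fixed-level estimators are consistent, so every model to which the original argument applies is covered.

The proof is short because the selection rule compares only optimal *values*. These can be bounded without knowing where the trimmed estimators converge, or whether they do. Writing the values as constrained infima also removes the order statistics. No limit theory for trimmed estimators, differentiability, or mixing rate is needed.

Several ingredients are borrowed. The reduction of efficiency to selection of the last grid point, and the entropy monotonicity behind our Lemma 2, are due to Čížek (2007a). Lemma 1 is a classical kind of uniform law (Wolfowitz 1954; Adams and Nobel 2010), proved here by a covering argument in the manner of Wald (1949). Lemma 2 uses the Neyman–Pearson exchange argument, and the Gaussian example uses a bivariate inequality of the type in Šidák (1967).

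Section 2 defines the estimator, Section 3 states the efficiency result, and Section 4 presents the counterexample and the Gaussian example. The original assumptions are recalled in Appendix A, and all proofs are in Appendix B.

## 2. BINARY-CHOICE MODEL AND ITS ESTIMATION

The observations $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$ have a common law $P$ with $P(y=1\mid x)=F(x^\top\beta_0)$, where the link $F$ is known and $\beta_0\in B$. We write $Pf$ for an expectation and $P_nf$ for a sample mean. The negative log-likelihood is
$$\ell_\beta(x,y)=-y\ln F(x^\top\beta)-(1-y)\ln\{1-F(x^\top\beta)\}\ge0 .$$
Let $H(u)=-u\ln u-(1-u)\ln(1-u)$, $H_\beta(x)=H\{F(x^\top\beta)\}$, and $H_0=H_{\beta_0}$. Gibbs' inequality reads
$$E(\ell_\beta\mid x)\ge H_0(x),\tag{1}$$
with equality exactly when $F(x^\top\beta)=F(x^\top\beta_0)$. Hence $\kappa=P\ell_{\beta_0}=PH_0$ is the minimum of $P\ell_\beta$ over $B$.

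### 2.1. Adaptive symmetric trimming

Fix a grid $2/3=\lambda_1<\dots<\lambda_M=1$ with $M\ge2$, and let $h_n^m=[\lambda_mn]$. At level $m$ and parameter $\beta$, observation $i$ is *kept* if $\min\{F(x_i^\top\beta),1-F(x_i^\top\beta)\}$ is at least the $h_n^m$-th largest such value in the sample. Put
$$C_n^m(\beta)=\frac1{h_n^m}\sum_{i\text{ kept}}\ell_\beta(x_i,y_i).$$

The MSTLE $\hat\beta^m$ minimizes $C_n^m$ over $B$, and $\hat\beta^M$ is the MLE. Since the criterion jumps at ties, for $m<M$ we admit any $\hat\beta^m$ that comes within $o_P(1)$ of the infimum. The *adaptive MSTLE* is $\hat\beta^{A}=\hat\beta^{m_n^*}$, where $m_n^*$ minimizes $C_n^m(\hat\beta^m)$ over $m$.

### 2.2. The optimal value as a constrained infimum

Let $\mathcal S_\beta$ be the nested family of sets
$$\{x: u\le F(x^\top\beta)\le1-u\},\qquad 0\le u\le1/2,$$
and define
$$K(t)=\inf\{P(\ell_\beta1_S):\ \beta\in B,\ S\in\mathcal S_\beta,\ P(S)\ge t\},$$
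with $\inf\emptyset=\infty$. This function is non-decreasing, and we denote its one-sided limits by $K(t-)$ and $K(t+)$. Define $K_n$ in the same way with $P_n$ in place of $P$.

The kept observations form the smallest subsample of size at least $h_n^m$ cut out by a member of $\mathcal S_\beta$. Since $\ell_\beta\ge0$, it follows that
$$\inf_{\beta\in B}C_n^m(\beta)=\frac{K_n(t_n)}{t_n},\qquad t_n=\frac{h_n^m}{n}.\tag{2}$$
This identity is exact, even with ties.

## 3. PROPERTIES OF ADAPTIVE MSTLE

The following conditions are all implied by the original Assumptions 1–8 (see Appendix A). Probabilities of possibly non-measurable events are understood as outer probabilities.

**Assumptions**

- **A1.** $F$ is continuous and non-decreasing, $B$ is compact, and $L=\sup_{\beta\in B}\ell_\beta$ is integrable.
- **A2.** $P_nf\to Pf$ in probability for every integrable $f$.
- **A3.** The distribution of $F(x^\top\beta_0)$ has no atoms.

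### 3.1. Asymptotic distribution

Under A1, each member of $\mathcal S_\beta$ is a *slab*, that is, a set $\{x:a\le x^\top\gamma\le b\}$ with $\gamma\in\mathbb R^p$ and $-\infty\le a\le b\le\infty$. All the probability theory we need is contained in one lemma.

**Lemma 1** *Let $\varepsilon_n$ be the supremum of $|(P_n-P)(g1_S)|$ over all slabs $S$ and all $g\in\{1\}\cup\{\ell_\beta:\beta\in B\}$. Under A1 and A2, $\varepsilon_n\to0$ in probability.*

Together with (2), this determines which level is selected.

**Theorem 1** *Let A1 and A2 hold.*

*(i) Suppose that*
$$K(\lambda_m-)>\lambda_m\kappa\quad\text{for all }m<M.\tag{3}$$
*Then, with probability tending to one, $m_n^*=M$, $\lambda_{m_n^*}=1$, and $\hat\beta^A$ equals the MLE. The two estimators therefore have the same asymptotic distribution. In particular, $\sqrt n(\hat\beta^A-\beta_0)\to N(0,V^{MLE})$ whenever the MLE has this usual limit.*

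*(ii) Suppose that A3 holds and $K(\lambda_m+)<\lambda_m\kappa$ for some $m<M$. Then there is $\delta>0$ such that, with probability tending to one, $m_n^*\neq M$ and $\|\hat\beta^A-\beta_0\|>\delta$.*

Part (i) is the conclusion of Theorem 3 in Čížek (2007a). Part (ii) shows that (3) can be weakened only in the boundary case $K(\lambda_m-)\le\lambda_m\kappa\le K(\lambda_m+)$, which the theorem leaves undecided. If $F(x^\top\beta)$ has no atoms for any $\beta\in B$, then $K$ is continuous on $(0,1)$, as shown in the proof of Corollary 1. The boundary case is then an exact tie.

### 3.2. Relation to identification

Under A3, for each $t\in[0,1]$ there is a set $S_t\in\mathcal S_{\beta_0}$ of probability $t$. Let
$$\Gamma(t)=P(\ell_{\beta_0}1_{S_t})=P(H_01_{S_t}),\qquad d(\beta)=P|H_\beta-H_0| .$$
Thus $\Gamma(t)$ is the population trimmed loss at the true parameter. Because $0\le H\le\ln2$, the function $\Gamma$ is continuous and non-decreasing, and $d$ is bounded and continuous. Also $\Gamma(1)=\kappa$ and $d(\beta_0)=0$.

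**Lemma 2** *Under A1 and A3, $\Gamma(t)>t\kappa$ for $0<t<1$, and*
$$P(\ell_\beta1_S)\ge\Gamma\{P(S)\}-2d(\beta)\qquad\text{for all }\beta\in B,\ S\in\mathcal S_\beta .$$

Near $\beta_0$, then, trimming can only worsen the average fit. This gives three sufficient conditions for efficiency.

**Corollary 1** *Under A1–A3, the conclusion of Theorem 1(i) holds in each of the following cases.*

*(a) The true parameter minimizes the population trimmed loss, that is, $K(t)=\Gamma(t)$ for $1/2<t<1$. If $F(x^\top\beta)$ has no atoms for any $\beta\in B$, it suffices to have this at $t=\lambda_1,\dots,\lambda_{M-1}$.*

*(b) $\hat\beta^m\to\beta_0$ in probability for every $m<M$.*

*(c) $B$ lies in a sufficiently small ball around $\beta_0$, whose radius depends only on $F$, $P$, $\beta_0$, and the grid.*

Case (a) is the usual identification requirement for MSTLE, without uniqueness of the minimizer. Čížek (2007a) takes identification to be a consequence of Assumptions 1–8. If it is read as a further hypothesis, case (a) gives his Theorem 3 in full. Case (b) is the statement from which his proof starts.

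## 4. TWO REGRESSION DESIGNS

We now show that condition (3) can fail or hold in ordinary models.

### 4.1. Failure of efficiency

At the true parameter, symmetric trimming keeps the responses that are hardest to predict. A false parameter can reverse the ranking of the observations and keep the easy ones. The resulting gain can exceed the cost of the misfit.

**Theorem 2** *Let $F$ be logistic and the data be independent and identically distributed, with $x=(1,z)^\top$, $z$ uniform on $[0,3]$, and $\beta_0=(0,5)^\top$. Let $B$ be any compact set containing $\beta_0$ and $\beta_1=(7,-1)^\top$. Then Assumptions 1–8 of Čížek (2007a) hold. Nevertheless, for every grid, with probability tending to one $m_n^*\ne M$ and the slopes of both $\hat\beta^A$ and $\hat\beta^1$ are negative.*

This contradicts Theorem 3 of Čížek (2007a), and also his Theorem 2 on fixed trimming. The model is correctly specified and there is no contamination. His Assumption 3 might be read as requiring a density for every $\beta\in B$, rather than only near $\beta_0$. The example meets that reading too if $B$ is the union of the closed balls of radius $1/2$ around $\beta_0$ and $\beta_1$.

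### 4.2. Balanced Gaussian designs

In the following class of models, no identification hypothesis has to be added.

**Theorem 3** *Let A1 and A2 hold, with $F$ strictly increasing on $\mathbb R$ and $F(-s)=1-F(s)$. Let $x=(1,z^\top)^\top$ with $z$ non-degenerate Gaussian, and let $x^\top\beta_0$ have mean zero and positive variance. Then (3), and hence the conclusion of Theorem 1(i), holds for every grid.*

For logit and probit, $\ell_\beta$ grows at most quadratically in $x^\top\beta$. In these designs A1 therefore holds for every compact $B$.

## 5. CONCLUSION

The efficiency of the adaptive MSTLE reduces to a comparison of finitely many limiting values, which a uniform law of large numbers supplies. The comparison favors MLE when the trimmed estimators are identified, but the original regularity assumptions do not ensure this. It remains open to us whether a different selection criterion would give efficiency in all designs while retaining robustness. The breakdown result of Čížek (2007a) is not addressed here.

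## A. Assumptions

In summary, Assumptions 1–8 of Čížek (2007a) are as follows.

- **1.** $F$ is strictly increasing and twice continuously differentiable where $0<F<1$, $F(0)=1/2$, and $\ln F$ and $\ln(1-F)$ are concave.
- **2.** The data are identically distributed and absolutely regular, with finite second moments and $E(xx^\top)$ positive definite.
- **3.** $F(x^\top\beta)$ has a density, positive on its support and uniformly bounded for $\beta$ near $\beta_0$.
- **4.** $B$ is compact.
- **5.** The mixing coefficients decay at a specified rate, depending on some $r>2$.
- **6.** $PL^r<\infty$.
- **7–8.** Near $\beta_0$, the first and second derivatives of $\ell_\beta$ have envelopes with finite moments of orders $r$ and $1+\epsilon$, respectively.

Assumptions 1, 4, and 6 give A1, and Assumption 3 gives A3. Under Assumption 2, the covariances of a bounded function of the data tend to zero with the lag. Chebyshev's inequality then gives A2 for bounded $f$, and truncation extends it to integrable $f$. A2 also holds for every stationary ergodic sequence.

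## B. Proofs

**Proof of Lemma 1.** First fix an integrable $g\ge0$ and put $v=(1,x^\top)^\top$. The indicator of a slab has the form $I(v^\top\theta\ge0)+I(v^\top\theta'\ge0)-1$, so it suffices to treat half-spaces. For a linear subspace $V\subset\mathbb R^{p+1}$, let
$$\Delta_n(V)=\sup_{\theta\in V}\big|(P_n-P)\{g\,I(v\in V,\ v^\top\theta\ge0)\}\big| .$$
Allowing $\theta\notin V$ changes nothing, as $\theta$ can be projected onto $V$. We prove $\Delta_n(V)\to0$ by induction on $\dim V$. A2 handles $\theta=0$, and hence $V=\{0\}$, so only unit vectors $\theta$ remain.

Fix $\eta>0$ and a unit vector $\theta_0\in V$, and let $V_0=V\cap\theta_0^\perp$. The wedges $W=\{0<|v^\top\theta_0|\le\delta\|v\|\}$ decrease to the empty set as $\delta\downarrow0$. Choose $\delta$ with $P(g1_W)<\eta$.

If $\|\theta-\theta_0\|\le\delta$, then $v^\top\theta$ and $v^\top\theta_0$ have the same sign outside $W\cup\theta_0^\perp$. Thus, for $v\in V$,
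$$\big|I(v^\top\theta\ge0)-I(v^\top\theta_0>0)-I(v\in V_0,\ v^\top\theta\ge0)\big|\le1_W .$$
The supremum in $\Delta_n(V)$, restricted to these $\theta$, is therefore at most
$$\big|(P_n-P)\{g\,I(v\in V,\ v^\top\theta_0>0)\}\big|+\Delta_n(V_0)+(P_n+P)(g1_W).$$
By A2 and the induction hypothesis, this is at most $2\eta+o_P(1)$. Finitely many such neighborhoods cover the unit sphere of $V$, which completes the induction.

Now fix $\beta'\in B$. By A1 and dominated convergence, $\beta'$ has a neighborhood $U$ in $B$ for which $\omega=\sup_{\beta\in U}|\ell_\beta-\ell_{\beta'}|$ satisfies $P\omega<\eta$. Uniformly in $\beta\in U$ and in slabs $S$,
$$|(P_n-P)(\ell_\beta1_S)|\le|(P_n-P)(\ell_{\beta'}1_S)|+(P_n+P)\omega\le2\eta+o_P(1).$$
Finitely many such neighborhoods cover $B$. $\square$

**Proof of Theorem 1(i).** Replacing $P$ by $P_n$ changes both the constraint and the objective in the definition of $K$ by at most $\varepsilon_n$. Hence
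$$K(t-\varepsilon_n)-\varepsilon_n\le K_n(t)\le K(t+\varepsilon_n)+\varepsilon_n .$$
By (2) and Lemma 1, for every $m<M$,
$$\frac{K(\lambda_m-)}{\lambda_m}-o_P(1)\le C_n^m(\hat\beta^m)\le\frac{K(\lambda_m+)}{\lambda_m}+o_P(1).\tag{4}$$
At level $M$ nothing is trimmed, so (1) and Lemma 1 give
$$C_n^M(\hat\beta^M)=\inf_{\beta\in B}P_n\ell_\beta=\kappa+o_P(1).\tag{5}$$
Under (3), each of the finitely many lower limits in (4) exceeds $\kappa$. With probability tending to one, therefore, $m_n^*=M$ and $\hat\beta^A=\hat\beta^M$. In particular $\sqrt n(\hat\beta^A-\hat\beta^M)=o_P(1)$. $\square$

**Proof of Lemma 2.** The entropy $H(u)$ is a strictly increasing function of $\min(u,1-u)$. So $H_0$ is strictly larger at every point of $S_t$ than at every point outside it, which gives $\Gamma(t)>t\kappa$ for $0<t<1$.

Let $S\in\mathcal S_\beta$ and $t=P(S)$. The sets $S\setminus S_t$ and $S_t\setminus S$ have equal probability, and $H_\beta$ is at least as large on the first as on the second. Therefore $P(H_\beta1_S)\ge P(H_\beta1_{S_t})$. With (1),
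$$P(\ell_\beta1_S)\ge P(H_01_S)\ge P(H_\beta1_S)-d(\beta)\ge P(H_\beta1_{S_t})-d(\beta)\ge\Gamma(t)-2d(\beta).\qquad\square$$

**Proof of Theorem 1(ii).** The set $S\in\mathcal S_\beta$ that defines the kept observations at level $m$ satisfies
$$P(S)\ge\frac{h_n^m}{n}-\varepsilon_n,\qquad C_n^m(\beta)\ge\frac n{h_n^m}\{P(\ell_\beta1_S)-\varepsilon_n\}.\tag{6}$$
Lemma 2 then gives, uniformly in $\beta\in B$ and $m\le M$,
$$C_n^m(\beta)\ge\frac{\Gamma(\lambda_m)-2d(\beta)}{\lambda_m}-o_P(1)\ge\kappa-3d(\beta)-o_P(1).\tag{7}$$
By the hypothesis and (4), there is $\eta>0$ such that the selected criterion is at most $\kappa-\eta+o_P(1)$. By (5), $m_n^*\ne M$ with probability tending to one. By (7), $d(\hat\beta^A)\ge\eta/3-o_P(1)$. It remains to choose $\delta$ so that $d<\eta/6$ on the closed $\delta$-ball around $\beta_0$. $\square$

**Proof of Corollary 1.** (a) If $K=\Gamma$ on $(1/2,1)$, then $K(\lambda_m-)=\Gamma(\lambda_m)>\lambda_m\kappa$ for $m<M$, which is (3).

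If no $F(x^\top\beta)$ has atoms, each nested family $\mathcal S_\beta$ contains sets of every probability. For $0<t<t'<1$ we then have
$$0\le K(t')-K(t)\le\sup\{P(L1_A):P(A)\le t'-t\}.$$
Since $L$ is integrable, $K$ is continuous, and equality at the grid points suffices.

(b) Here $d(\hat\beta^m)\to0$ in probability. By (7), $C_n^m(\hat\beta^m)\ge\Gamma(\lambda_m)/\lambda_m-o_P(1)$, and $\Gamma(\lambda_m)/\lambda_m>\kappa$ for $m<M$. Comparison with (5) gives the result.

(c) Lemma 2 gives $K(\lambda_m-)\ge\Gamma(\lambda_m)-2\sup_Bd$. This exceeds $\lambda_m\kappa$ for all $m<M$ once the ball is small enough. $\square$

**Proof of Theorem 2.** The logistic link satisfies Assumption 1. The data are independent and bounded, $E(xx^\top)$ is positive definite, and $B$ is compact, which gives Assumptions 2 and 4–8. For $\beta$ with slope $b\neq0$, the density of $F(x^\top\beta)$ is $1/\{3|b|u(1-u)\}$ on a compact subinterval of $(0,1)$. This gives Assumption 3.

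We first bound $\kappa$ from below. Since $H(u)\ge2u(1-u)$ and $F'=F(1-F)$,
$$\kappa\ge\frac23\int_0^3F'(5z)\,dz=\frac2{15}\Big\{F(15)-\frac12\Big\}>0.066 .$$

Next consider $\beta_1$. Its index $s=7-z$ is positive and decreasing on $[0,3]$, so $\mathcal S_{\beta_1}$ cuts out the intervals $z\in[a,3]$. The interval $[1,3]$ has probability $2/3$. On it, $4\le s\le6$ and $P(y=0\mid z)\le e^{-5}$. From $\ell_{\beta_1}=\ln(1+e^{-s})+(1-y)s$ we obtain
$$E(\ell_{\beta_1}\mid z)\le e^{-4}+6e^{-5}<0.059,\qquad1\le z\le3 .$$
Letting $a\uparrow1$ gives $K(\lambda_1+)/\lambda_1<0.059<\kappa$, so Theorem 1(ii) applies. Moreover, by (4), the criterion values of both $\hat\beta^1$ and $\hat\beta^A$ are at most $0.059+o_P(1)$.

Finally, let $\beta$ have non-negative slope, and let $S\in\mathcal S_\beta$ cut out the interval $[z_1,z_2]\subset[0,3]$. There are two cases.

- If $z_1=0$, then $P(\ell_\beta1_S)\ge P(H_01_S)\ge\kappa P(S)$, because $H_0$ decreases in $z$.
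- If $z_1>0$, the slope is positive and $S=\{|x^\top\beta|\le c\}$ for some $c$, with $x^\top\beta=-c$ at $z_1$. Thus $x^\top\beta\le0$ on the left half of the interval. There $E(\ell_\beta\mid z)\ge F(5z)\ln2\ge(\ln2)/2$, so $P(\ell_\beta1_S)\ge P(S)(\ln2)/4$.

In both cases $P(\ell_\beta1_S)\ge0.066\,P(S)$. By (6), $C_n^m(\beta)\ge0.066-o_P(1)$ uniformly in $m$ and in all such $\beta$. With probability tending to one, neither $\hat\beta^1$ nor $\hat\beta^A$ is among them. $\square$

**Proof of Theorem 3.** Note that A3 holds. We first show that
$$P(H_01_S)\ge\kappa P(S)\quad\text{for every slab }S\text{ with }P(S)>1/2.\tag{8}$$
Such a slab either has probability one or equals $\{w\in J\}$, where $w$ is a standard normal affine function of $z$ and $J$ is an interval. The interval contains $0$ because $P(S)>1/2$. Hence $P(S\mid|w|)$ is non-increasing in $|w|$.

Given $w$, the index $x^\top\beta_0$ is normal with mean proportional to $w$ and constant variance. Its absolute value is therefore stochastically non-decreasing in $|w|$. As $H_0$ decreases in $|x^\top\beta_0|$, the conditional mean $E(H_0\mid w)$ is a non-increasing function of $|w|$. Two non-increasing functions of the same variable have non-negative covariance, which proves (8).

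Suppose that (3) fails at $\lambda=\lambda_m<1$. By compactness, there are $\beta_k\to\beta\in B$ and $S^k\in\mathcal S_{\beta_k}$ with
$$\liminf P(S^k)\ge\lambda,\qquad\limsup P(\ell_{\beta_k}1_{S^k})\le\lambda\kappa .$$
If $\beta=\beta_0$, Lemma 2 gives $\liminf P(\ell_{\beta_k}1_{S^k})\ge\Gamma(\lambda)>\lambda\kappa$, a contradiction.

If $\beta\ne\beta_0$, then $D=E(\ell_\beta\mid x)-H_0$ is positive almost surely by (1). Dominated convergence gives $P|\ell_{\beta_k}-\ell_\beta|\to0$, so (8) yields
$$P(\ell_{\beta_k}1_{S^k})\ge\kappa P(S^k)+P(D1_{S^k})-o(1).$$
Hence $P(D1_{S^k})\to0$. This forces $P(S^k)\to0$, again a contradiction. $\square$

## References

[1] Adams, T. M., and Nobel, A. B. (2010), "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling," *The Annals of Probability*, 38, 1345–1367.

[2] Bianco, A. M., and Yohai, V. J. (1996), "Robust estimation in the logistic regression model," in *Robust Statistics, Data Analysis, and Computer Intensive Methods*, ed. H. Rieder, New York: Springer, 17–34.

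[3] Čížek, P. (2006), "Trimmed likelihood-based estimation in binary regression models," *Austrian Journal of Statistics*, 35, 223–232.

[4] Čížek, P. (2007a), "Robust and efficient adaptive estimation of binary-choice regression models," CentER Discussion Paper 2007-12, Tilburg University.

[5] Čížek, P. (2007b), "General trimmed estimation: robust approach to nonlinear and limited dependent variable models," CentER Discussion Paper 2007-1, Tilburg University; later version in *Econometric Theory*, 24, 1500–1529.

[6] Čížek, P. (2008), "Robust and efficient adaptive estimation of binary-choice regression models," *Journal of the American Statistical Association*, 103, 687–696.

[7] Croux, C., Flandre, C., and Haesbroeck, G. (2002), "The breakdown behavior of the maximum likelihood estimator in the logistic regression model," *Statistics and Probability Letters*, 60, 377–386.

[8] Gervini, D. (2005), "Robust adaptive estimators for binary regression models," *Journal of Statistical Planning and Inference*, 131, 297–311.

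[9] Hadi, A., and Luceño, A. (1997), "Maximum trimmed likelihood estimators: a unified approach, examples and algorithms," *Computational Statistics and Data Analysis*, 25, 251–272.

[10] Šidák, Z. (1967), "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, 62, 626–633.

[11] Wald, A. (1949), "Note on the consistency of the maximum likelihood estimate," *The Annals of Mathematical Statistics*, 20, 595–601.

[12] Wolfowitz, J. (1954), "Generalization of the theorem of Glivenko–Cantelli," *The Annals of Mathematical Statistics*, 25, 131–138.
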